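# Second-Order Bias and Accurate Post-Selection Inference for the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order behaviour of the profile likelihood in the Cox model with mixed-case interval-censored data. The maximum likelihood estimator of the regression coefficients has a bias of order $n^{-2/3}$. Its coefficient is explicit, involves the variance of Chernoff's distribution, and is generically nonzero. As a result, Wald statistics and the post-lasso truncated Gaussian pivot approach their limit laws at the exact rate $n^{-1/6}$. We then show that this bias is the only obstacle to parametric accuracy. Subtracting from the log profile likelihood a linear term computed from two half samples reduces the errors of Wald, likelihood ratio and post-lasso inference to $n^{-1/2}$, up to logarithmic factors. The correction needs no smoothing or tuning parameter. For this model, the results settle a conjecture of Cheng and Kosorok (2008).

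## 1 Introduction

When the onset of a disease can be detected only at periodic examinations, the event time is interval-censored. The standard regression analysis fits the Cox model by maximizing the likelihood over the coefficients $\beta$ and a monotone cumulative baseline hazard. The baseline is then estimated at the slow rate $n^{-1/3}$. Nevertheless, the estimator $\hat\beta$ is asymptotically normal and efficient (Huang, 1996; Zeng et al., 2016), and to first order the profile likelihood behaves like a parametric likelihood (Murphy and van der Vaart, 2000).

Zhang et al. (2023) used this fact to carry the conditional post-lasso inference of Lee et al. (2016) and Taylor and Tibshirani (2018) over to interval-censored data. Their pivot accounts for the selection of covariates. The fit also makes a second selection, because the monotonicity constraint picks the jump points of the baseline through Karush–Kuhn–Tucker (KKT) conditions much like those of the lasso. In their proof, the effect of this second selection is left in a remainder of order $n^{-1/6}$ standard errors. At $n=400$, $n^{-1/6}$ is about $0.37$. Moreover, their theory concerns coefficients within $O(n^{-1/2})$ of zero. It is therefore natural to ask whether the remainder is real when the covariates have substantial effects, and whether it can be removed.

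The same question applies to every likelihood-based procedure in this model. To our knowledge, the best available results are the upper bounds of Cheng and Kosorok (2008). For current status data, they bounded by $O_P(n^{-1/6})$ the errors in the linearization of $n^{1/2}(\hat\beta-\beta^*)$ and in the quadratic expansion of the log profile likelihood. They conjectured that their rates are sharp, with nondegenerate random limits after normalization. We know of no lower bound or second-order expansion, even with one examination per subject.

This paper answers the question for a random number of examinations whose times may depend on the covariates. It makes three contributions. First, we prove that
$$\hat\beta-\beta^*=\mathcal I^{-1}\mathbb P_n\tilde\ell+n^{-2/3}\mathcal I^{-1}B+O_P(n^{-5/6}\log^Cn),$$
where $\tilde\ell$ is the efficient score, $\mathcal I$ is the efficient information, and $B$ is given by (4) below. Thus the conjectured rate is correct for the linearization, but the limit is a constant. The conjectured rate is incorrect for the quadratic expansion, whose error is $O_P(n^{-1/2}\log^Cn)$.

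Second, we find the leading errors of the Wald statistic, the likelihood ratio statistic and the post-lasso pivot, uniformly over bounded $\beta^*$. When examinations are independent of the covariates, $B$ vanishes at $\beta^*=0$, the point around which the existing post-selection theory is built. Elsewhere it is generically nonzero.

Third, we give a correction after which all three procedures have error $O(n^{-1/2}\log^Cn)$. Up to logarithms, this is the Berry–Esseen rate of regular parametric models.

Section 2 reviews the pivot and the earlier work that we use. Section 3 defines the bias and the correction. Section 4 outlines the proof and states the results, and Section 5 discusses their scope. All proofs are in the appendix.

We use the following notation. $\mathbb P_n$ and $P$ denote sample and population averages, $\Phi$ is the standard normal distribution function or measure, and a dot denotes a derivative in time. Subscripts $M$ and $-M$ select the coordinates in a set $M$ and in its complement. Positive constants $c,C$ may change between occurrences. They depend only on the fixed dimension $p$, the study interval and the constants in Conditions 1 and 2, and $n$ is always large. An event is *overwhelming* if it fails with probability at most $C\exp(-c\log^2n)$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $|Y|\le a\log^Cn$ on an overwhelming event. Finally, $\epsilon_n$ stands for $n^{-1/2}\log^Cn$.

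## 2 Review of Post-Selection and Higher-Order Inference

### 2.1 The post-lasso pivot

Let $pl_n(\beta)$ be the log profile likelihood divided by $n$. The lasso estimator $\hat\beta^\lambda$ maximizes $n\,pl_n(\beta)-\lambda_0n^{1/2}\|\beta\|_1$. Let $\mathcal E$ be the event that it has support $M$ and signs $s_M$. With $\theta^*=n^{1/2}\beta^*$, the one-step estimator and the target of Zhang et al. (2023) are
$$\bar\theta^M=n^{1/2}\hat\beta^\lambda_M+\lambda_0\hat{\mathcal I}_{M,M}^{-1}s_M,\qquad \tilde\theta^M=\theta^*_M+\mathcal I_{M,M}^{-1}\mathcal I_{M,-M}\theta^*_{-M},$$
where $\hat{\mathcal I}$ estimates $\mathcal I$. For a unit vector $\gamma$, put
$$\hat\sigma_M^2=\gamma^\top\hat{\mathcal I}_{M,M}^{-1}\gamma,\qquad \hat{\mathbf c}=\hat{\mathcal I}_{M,M}^{-1}\gamma/\hat\sigma_M,\qquad \hat Z_0=\gamma^\top(\bar\theta^M-\tilde\theta^M)/\hat\sigma_M .$$
In standardized units, the truncated Gaussian pivot is
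$$F=\frac{\Phi(\hat A\cap(-\infty,\hat Z_0])}{\Phi(\hat A)},\qquad \hat A=\big\{y:\operatorname{diag}(s_M)\{n^{1/2}\hat\beta_M^\lambda+\hat{\mathbf c}(y-\hat Z_0)\}>0\big\}.\tag{1}$$
Zhang et al. (2023) state that, with $\mathcal I$ in the truncated normal law, the pivot is asymptotically uniform given $\mathcal E$ when $\theta^*$ is fixed and $P(\mathcal E)$ stays away from zero. They give no rate.

### 2.2 Earlier ideas used here

The device of expressing the least favourable direction as a function of the fitted baseline comes from Huang (1996) and Murphy and van der Vaart (2000). Studying a monotone estimator through its inverse process goes back to Groeneboom (1985). Durot (2002, 2007) developed this approach with strong approximations and bounds on near-maximizers, and Han and Kato (2022) obtained pointwise Berry–Esseen bounds for isotonic regression. The idea that off-diagonal terms of the likelihood are locally negligible is the "working hypothesis" of Groeneboom and Wellner (1992); see also Groeneboom (1996). We need a quantitative version of it.

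Our correction is a half-sample jackknife (Quenouille, 1949) with exponent $2/3$. Dhaene and Jochmans (2015) apply such jackknives to profile likelihoods for panel data. Cattaneo and Jansson (2018) study an analogous bias for kernel estimates of a nuisance function. In those settings the nuisance estimator has a smooth expansion in the data, which is unavailable here.

## 3 Methodology

### 3.1 Set-up

We observe $n$ independent subjects. Each has covariates $X\in\mathbb R^p$, a failure time $T$, and $K\ge1$ inspection times $U_1<\dots<U_K$ in $[\zeta,\tau]\subset(0,\infty)$. Given $X$, the inspections are independent of $T$, and
$$P(T\le t\mid X)=G\{\eta^*(t)+\beta^{*\top}X\},\qquad G(y)=1-\exp(-e^y).$$
Here $\eta^*$ is the logarithm of the cumulative baseline hazard.

The inspections place $T$ in an interval $(L,R]$. We call $L$ or $R$ an *endpoint* if it is an inspection time, so each subject has one or two endpoints. The letters $u,v$ range over a subject's endpoints. Put $\vartheta_u=\eta(u)+\beta^\top X$, with $\vartheta_L=-\infty$ if $L=0$ and $\vartheta_R=\infty$ if $R=\infty$. Then
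$$\ell(\beta,\eta)=\log\{G(\vartheta_R)-G(\vartheta_L)\},\qquad pl_n(\beta)=\max_\eta\mathbb P_n\ell(\beta,\eta),$$
where the maximum is over all nondecreasing $\eta:[\zeta,\tau]\to[-\infty,\infty]$. The function $pl_n$ is concave and differentiable (Section 6.2). Let $S_n=\nabla pl_n$, and let $\hat\beta$ maximize $pl_n$. Any statistic that fails to exist may be defined arbitrarily.

### 3.2 The bias vector

Write $\ell_u,\ell_{uv},\ell_{uuv}$ for the partial derivatives of $\ell$ with respect to the $\vartheta$'s, evaluated at the truth unless stated otherwise. A *mark* $m$ attaches to each endpoint $u$ a bounded function $m_u$ of the subject's data. Its intensity $\mu[m]$ is defined by
$$P\sum_um_uf(u)=\int\mu[m](t)f(t)\,dt\quad\text{for all bounded }f.$$
The least favourable direction is the unique bounded $h:[\zeta,\tau]\to\mathbb R^p$ such that
$$\mu\Big[\sum_v\ell_{uv}\tilde X_v\Big]=0,\qquad \tilde X_v=X-h(v).\tag{2}$$
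The efficient score is $\tilde\ell=\sum_u\ell_u\tilde X_u$, and $\mathcal I=P\tilde\ell\tilde\ell^\top$. Define
$$D=\mu[-\ell_{uu}],\qquad \chi=\mu\Big[\sum_v\big(2\ell_u\ell_{uv}+\tfrac12\ell_{uuv}\big)\tilde X_v\Big].\tag{3}$$
Let $\kappa\approx0.2636$ be the variance of the minimizer of $\mathbb B(y)+y^2$, where $\mathbb B$ is a standard two-sided Brownian motion. The bias vector is
$$B=\int_\zeta^\tau b(t)\,dt,\qquad b=\kappa\Big(\frac{4\dot\eta^*}{D}\Big)^{2/3}\Big(\chi-\frac{D\,\dot h}{\dot\eta^*}\Big).\tag{4}$$

### 3.3 The corrected profile likelihood

None of the functions in (4) has to be estimated. Split the subjects into the first $n_1=\lfloor n/2\rfloor$ and the remaining $n_2$, and let $S^{(1)},S^{(2)}$ be the profile scores of the two halves. Define
$$\hat B_n=\frac{n_1S^{(1)}(\hat\beta)+n_2S^{(2)}(\hat\beta)}{(2^{2/3}-1)\,n},\qquad pl_n^c(\beta)=pl_n(\beta)-\hat B_n^\top\beta.\tag{5}$$
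This costs two fits of the baseline with $\beta$ held at $\hat\beta$. The *corrected* version of a procedure uses $pl_n^c$ in place of $pl_n$, including in the lasso step. We write $\hat\beta^c$, $S_n^c$ and $F^c$ for the corrected estimator, score and pivot.

### 3.4 Information estimation

We use the sPRES estimator of Zhang et al. (2023) with increment $\epsilon=n^{-1/2}$. With $e_j$ the $j$th unit vector, $\hat{\mathcal I}$ is the symmetric part of the matrix with $j$th column
$$-\frac{S_n(\hat\beta-2\epsilon e_j)-8S_n(\hat\beta-\epsilon e_j)+8S_n(\hat\beta+\epsilon e_j)-S_n(\hat\beta+2\epsilon e_j)}{12\epsilon}.$$
The results are unchanged if the differences are centred at the lasso estimator.

## 4 Asymptotic Results

### 4.1 Idea of proof

Let $\delta$ be the error of the fitted baseline. Beyond its linear part, the profile score contains two terms of order $n^{-2/3}$. One is quadratic in $\delta$, and the other is the integral of $\delta$ against an empirical process. We evaluate both to precision $n^{-1}$.

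A maximum principle first bounds $\delta$ uniformly. The KKT conditions then show that the time at which the fitted baseline crosses a given level nearly minimizes a local process, namely noise plus a parabola. The noise is rough, so near-minimizers need not be close together. We show that on average their separation costs no more than the optimality gap. A leave-out argument reduces that gap from $n^{-5/6}$ to $n^{-1}$, despite the dependence between a subject's two endpoints.

The second-order term thus becomes an integral of local functionals, with mean $n^{-2/3}B$. On the standardized scale its fluctuations have order at most $n^{-1/3}$, up to logarithms. A direct perturbation argument would therefore give the rate $n^{-1/3}$ after correction. The better rate comes from time reversal. In the Brownian limit, reversal preserves each local functional and changes the sign of the local contribution to the efficient score, so the leading interaction between them vanishes.

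### 4.2 Results for the profile likelihood

Let $c_0$ and $C_0$ be positive constants.

**Condition 1.** We have $|X|\le C_0$ and $|\beta^*|\le C_0$, and the eigenvalues of $\operatorname{cov}(X)$ are at least $c_0$. On $[\zeta,\tau]$, $\|\eta^*\|_{C^3}\le C_0$ and $\dot\eta^*\ge c_0$.

**Condition 2.** Consecutive inspections are at least $c_0$ apart. Given $X=x$, the times $U_1$ and $U_K$ have densities $a_-$ and $a_+$ on $[\zeta,\tau]$, and the expected counting measure of the pairs $(U_k,U_{k+1})$, $k<K$, has a density $a$ on $[\zeta,\tau]^2$. For every $x$, these functions have $C^3$ norm at most $C_0$, and the inspection intensity $a_-(t)+\int a(s,t)\,ds$ is at least $c_0$.

Current status data are the case $K=1$. Bounded covariates and separated inspections are also assumed in the first-order theory. We require more smoothness than that theory, and a positive inspection intensity. All bounds below are uniform over the laws satisfying the two conditions, so $\beta^*$ may depend on $n$. Let
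$$\mathcal B_n=\{\beta:|\beta-\beta^*|\le n^{-1/2}\log^2n\}.$$

**Theorem 1.** *Under Conditions 1 and 2, there is a bounded random vector $\Xi_n$, not depending on $\beta$, such that*
$$\sup_{\beta\in\mathcal B_n}\big|S_n(\beta)-\mathbb P_n\tilde\ell-\Xi_n+\mathcal I(\beta-\beta^*)\big|\prec n^{-1},\tag{6}$$
$$E\Xi_n-n^{-2/3}B\prec n^{-1},\qquad \Xi_n-E\Xi_n\prec n^{-5/6}.\tag{7}$$
*Consequently $\hat{\mathcal I}-\mathcal I\prec n^{-1/2}$,*
$$\hat\beta-\beta^*=\mathcal I^{-1}\mathbb P_n\tilde\ell+n^{-2/3}\mathcal I^{-1}B+O_\prec(n^{-5/6}),\tag{8}$$
*and, uniformly on $\mathcal B_n$,*
$$n\{pl_n(\beta)-pl_n(\hat\beta)\}=-\tfrac n2(\beta-\hat\beta)^\top\mathcal I(\beta-\hat\beta)+O_\prec(n^{-1/2}).\tag{9}$$
*The same statements hold for $pl_n^c$, $S_n^c$ and $\hat\beta^c$, with another vector $\Xi_n^c$ and with $B$ replaced by zero.*

Equations (8) and (9) resolve the conjecture of Cheng and Kosorok (2008) for their expansions (14) and (15) in this model. By "bias" we mean the constant term in (8). The next result shows when it is present.

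**Proposition 2.** *Assume Conditions 1 and 2.*

*(a) If the inspections are independent of $X$ and $\beta^*=0$, then $B=0$.*

*(b) Suppose that $K=1$ and $U_1$ is independent of $X$. Let $\vartheta=\eta^*(t)+\beta^{*\top}X$ and $\iota=G'^2/\{G(1-G)\}$, and let $\operatorname{cov}_t$ denote covariance under the law of $X$ reweighted in proportion to $\iota(\vartheta)$. Then*
$$B=\frac{3\kappa}2\int_\zeta^\tau(4\dot\eta^*)^{2/3}D^{1/3}\operatorname{cov}_t(X,e^\vartheta)\,dt .$$
*In particular, $\beta^{*\top}B>0$ whenever $\beta^*\ne0$.*

*(c) Let $\beta^*\ne0$. Mix any inspection law satisfying Condition 2, with weight $s$, and a single uniform inspection, with weight $1-s$. Then $B\ne0$ for all but finitely many $s\in[0,1]$.*

With one covariate, part (b) says that maximum likelihood overstates every nonzero effect.

By (7), the random part of $n^{1/2}\Xi_n$ is $O_\prec(n^{-1/3})$. Its effect on distributions is smaller still.

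**Theorem 3.** *Under Conditions 1 and 2, there is $Z\sim N(0,\mathcal I)$ on an extension of the probability space such that, with probability at least $1-\epsilon_n$,*
$$\sup_{\beta\in\mathcal B_n}\big|n^{1/2}S_n(\beta)-Z-n^{-1/6}B+n^{1/2}\mathcal I(\beta-\beta^*)\big|\le\epsilon_n .$$
*The same holds for $S_n^c$, with another such $Z$ and with $B$ replaced by zero.*

### 4.3 Results for tests and confidence intervals

**Theorem 4.** *Assume Conditions 1 and 2. For a unit vector $\gamma$, let $\sigma^2=\gamma^\top\mathcal I^{-1}\gamma$, $\hat\sigma^2=\gamma^\top\hat{\mathcal I}^{-1}\gamma$ and $b_\gamma=\gamma^\top\mathcal I^{-1}B/\sigma$. Then*
$$\sup_z\big|P\{n^{1/2}\gamma^\top(\hat\beta-\beta^*)/\hat\sigma\le z\}-\Phi(z-n^{-1/6}b_\gamma)\big|\le\epsilon_n,$$
$$\sup_z\big|P\{n^{1/2}\gamma^\top(\hat\beta^c-\beta^*)/\hat\sigma\le z\}-\Phi(z)\big|\le\epsilon_n .$$
*The law of $2n\{pl_n(\hat\beta)-pl_n(\beta^*)\}$ is within Kolmogorov distance $\epsilon_n$ of the noncentral $\chi^2_p$ law with noncentrality $n^{-1/3}B^\top\mathcal I^{-1}B$. The law of its corrected version is within $\epsilon_n$ of the central $\chi_p^2$ law.*

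The Kolmogorov distance between the usual Wald statistic and $N(0,1)$ is therefore $(2\pi)^{-1/2}|b_\gamma|n^{-1/6}+O(\epsilon_n)$. The usual two-sided interval with normal critical value $z$ undercovers by $z\Phi'(z)b_\gamma^2n^{-1/3}+O(\epsilon_n)$.

**Theorem 5.** *Assume Conditions 1 and 2, and let $c_0\le\lambda_0\le C_0$. Fix $M\neq\emptyset$, $s_M$ and a unit vector $\gamma$, and put*
$$\varepsilon=n^{-1/6}\,\frac{\gamma^\top\mathcal I_{M,M}^{-1}B_M}{(\gamma^\top\mathcal I_{M,M}^{-1}\gamma)^{1/2}} .$$
*For each $\alpha\in(0,1)$ there is a number $\Gamma_{n,\alpha}\in(0,1/2]$ such that*
$$\big|P(F\le\alpha\mid\mathcal E)-\alpha+\Gamma_{n,\alpha}\,\varepsilon\big|\le\varepsilon^2/2+\epsilon_n/P(\mathcal E).$$
*If $P(\mathcal E)\ge\pi_0>0$, then $\Gamma_{n,\alpha}\ge\alpha(1-\alpha)\pi_0/2$ for large $n$. For the corrected lasso, with selection event $\mathcal E_c$,*
$$\sup_\alpha\big|P(F^c\le\alpha\mid\mathcal E_c)-\alpha\big|\le\epsilon_n/P(\mathcal E_c).$$

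Thus the pivot (1) remains asymptotically valid away from $\beta^*=0$ and with estimated information. Its conditional error has exact order $n^{-1/6}$ whenever $P(\mathcal E)$ and $|\gamma^\top\mathcal I_{M,M}^{-1}B_M|$ stay away from zero.

When estimates from many sites are averaged, the bias becomes a first-order effect.

**Corollary 6.** *Let $k$ independent studies of size $n$ be drawn from a fixed law satisfying Conditions 1 and 2, where $k\le n/\log^Cn$ for a sufficiently large $C$. Let $\bar\beta$ be the average of their maximum likelihood estimators. As $n\to\infty$,*
$$(kn)^{1/2}(\bar\beta-\beta^*)-k^{1/2}n^{-1/6}\mathcal I^{-1}B\to N(0,\mathcal I^{-1})$$
*in distribution. If $B\neq0$, averaging is therefore efficient exactly when $k=o(n^{1/3})$. The average of the corrected estimators is efficient over the whole stated range of $k$.*

## 5 Discussion

The interval-censored Cox profile likelihood is as close to quadratic as a parametric likelihood, up to logarithms, but its maximum is displaced by an amount of order $n^{-2/3}$. The displacement is deterministic to leading order, which is why a linear correction suffices. The slow convergence of the baseline does not otherwise limit the accuracy of inference on $\beta$.

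The results are asymptotic. We have not optimized the logarithmic factors or examined the correction numerically. We also keep $p$ fixed and the penalty nonrandom. Condition 2 excludes inspection densities with jumps and inspections that can be arbitrarily close together. In the latter case the local behaviour of the baseline estimator changes, and the order of the bias remains to be determined.

## 6 Appendix

### 6.1 The order of the proofs

Sections 6.2–6.6 prepare the proof of Theorem 1, which is given in Section 6.7. Theorem 3 is proved in Section 6.8, and the remaining results follow. An affine change of time leaves $B$ unchanged, so we take $[\zeta,\tau]=[0,1]$. We use four published results.

**(Z)** (Zaitsev, 1998; see Zaitsev, 2002, Theorem 2 and Section 3.) Consider $N\ge3$ independent centred vectors in $\mathbb R^k$ with identity covariance, each infinitely divisible with Lévy measure in a ball of radius $C$. They can be coupled with independent standard Gaussian vectors so that the largest difference of partial sums exceeds $C'\log N+x$ with probability at most $e^{-x/C'}$. Here $C'$ depends only on $k$ and $C$.

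**(F)** (Finner, 1992.) Let $f_j\ge0$ be functions of independent random elements, each element being an argument of at most $k$ of the $f_j$. Then $E\prod_jf_j\le\prod_j(Ef_j^k)^{1/k}$.

**(BH)** (Barbour and Hall, 1984.) The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$.

**(GJ)** (Groeneboom, 2011; Janson, 2013, equation (1.8) and Section 2.) If $V$ minimizes $\sigma\mathbb B(y)+cy^2$ over $\mathbb R$, then $EV^2=\kappa(\sigma/c)^{4/3}$ and $E\{\sigma\mathbb B(V)\}=-4cEV^2$.

### 6.2 Preliminaries

**The likelihood.** At arbitrary $\vartheta_L<\vartheta_R$, with $z=e^{\vartheta_R}-e^{\vartheta_L}$,
$$\ell_R=\frac{e^{\vartheta_R}}{e^z-1}\ge0,\qquad \ell_L=-\frac{e^{\vartheta_L}}{1-e^{-z}}\le0,\qquad \ell_{LR}=-\ell_L\ell_R\ge0.$$
The functions $z/(e^z-1)$ and $-z/(1-e^{-z})$ have negative derivatives. Hence a common increase of the $\vartheta$'s strictly lowers each $\ell_u$, that is,
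$$\omega_u:=-\sum_v\ell_{uv}>0.$$
This also holds for subjects with one endpoint. It follows that $\ell_u$ decreases in $\vartheta_u$ and increases in the other argument. The Hessian is diagonally dominant, so $\ell$ is concave.

If the $\vartheta_u$ are bounded and $\vartheta_R-\vartheta_L\ge c$, then derivatives of any fixed order are bounded and $\omega_u\ge c$. The first derivatives are bounded on the larger set $\{\vartheta_L\le C,\ \vartheta_R-\vartheta_L\ge c\}$, and $\ell_u=0$ where $\vartheta_u$ is infinite.

A maximizer $\hat\eta=\hat\eta_\beta$ exists by compactness. We take it to be a right-continuous step function that jumps only at endpoints, and write $\hat\ell_u$ for the derivatives at $(\beta,\hat\eta)$. The function $pl_n$ is concave, as a partial supremum of a concave function. The smooth function $\mathbb P_n\ell(\cdot,\hat\eta)$ touches it from below at $\beta$. Hence $pl_n$ is differentiable, and $S_n(\beta)=\mathbb P_n\sum_u\hat\ell_uX$.

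Put $\hat N(I)=\mathbb P_n\sum_u\hat\ell_u1\{u\in I\}$. Shifting $\hat\eta$ on initial segments gives the KKT conditions
$$\hat N[0,t)\ge0\ \text{ for all }t,\qquad \hat N[0,t)=0\ \text{ at jump points }t,\qquad \hat N[0,1]=0.\tag{10}$$

**Population quantities.** Write $\xi_u=\ell_u$ for the score mark at the truth. Given $X$ and the inspections, the outcome is multinomial. Its score identities give $\mu[\xi]=0$, $\mu[\xi^2]=D$, and
$$P\Big(\sum_u\xi_uf_u\Big)\Big(\sum_v\xi_vg_v\Big)=-P\sum_{u,v}\ell_{uv}f_ug_v\tag{11}$$
when $f_u,g_u$ are functions of $(u,X)$. Each inspection is an endpoint with probability at least $c$. So the conditional intensity of endpoints given $X$ lies between $c$ and $C$. By Condition 2, a mark that is $C^j$ in the endpoints, $j\le3$, has a $C^j$ intensity. The same holds for the analogous densities of pairs of endpoints.

Define the operator $\mathcal K$ by $P\sum_{u\ne v}\ell_{uv}f(u)g(v)=\int f\,\mathcal Kg$. Its kernel is nonnegative and $C^3$, and $D-\mathcal K1=\mu[\omega]\ge c$. Therefore
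$$\|D^{-1}\mathcal Kf\|_\infty\le(1-c)\|f\|_\infty.\tag{12}$$
Equation (2) reads $Dh-\mathcal Kh=\mu[\omega X]$. By (12) it has a unique bounded solution, and $\|h\|_{C^3}\le C$. By (2) and (11), $\tilde\ell$ is orthogonal to every nuisance score $\sum_u\xi_uf(u)$. For a unit vector $\gamma$, (11) and diagonal dominance give
$$\gamma^\top\mathcal I\gamma\ge P\sum_u\omega_u(\gamma^\top\tilde X_u)^2\ge c\operatorname{var}(\gamma^\top X)\ge c.$$

**Empirical measures.** For fixed bounded $m_u$ or $m_{uv}$, define the signed measures
$$W_m(I)=(\mathbb P_n-P)\sum_um_u1\{u\in I\},\qquad V_I(I')=(\mathbb P_n-P)\sum_{u\ne v}m_{uv}1\{u\in I,v\in I'\}.$$
Apply Bernstein's inequality on a grid of mesh $1/n$, and bound the rounding error by the counts in the grid intervals. On an overwhelming event, for all intervals $I,I'$,
$$|W_m(I)|\le C\Big(\log n\sqrt{\tfrac{|I|}n}+\tfrac{\log^2n}n\Big),\qquad |V_I(I')|\le C\Big(\log n\sqrt{\tfrac{|I||I'|}n}+\tfrac{\log^2n}n\Big).\tag{13}$$
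We use (13) for finitely many marks, all evaluated at the truth. For this reason the bounds on $\hat\eta$ below hold simultaneously for all $\beta\in\mathcal B_n$. For a signed measure $\nu$, we write $\nu(s,t)=\nu[0,t)-\nu[0,s)$, also when $t<s$.

Set
$$\rho=n^{-1/3}\log n,\qquad r=n^{-1}\lceil n^{2/3}\log^2n\rceil,\qquad \mathcal X=[r,1-r].$$
An interval is *short* if its length is at most $3r$. No subject has two endpoints in a short interval.

### 6.3 A uniform bound on the fitted baseline

**Lemma 7.** *Let $t_n=n^{-1}\log^3n$. On an overwhelming event,*
$$\hat\eta\le\eta^*+C\rho\ \text{ on }[0,1-\rho],\qquad \hat\eta\ge\eta^*-C\rho\ \text{ on }[\rho,1],\tag{14}$$
$$|\hat\eta(t)-\eta^*(t)|\le C\big[\rho+\{n\min(t,1-t)\}^{-1/2}\log n\big]\quad\text{on }[t_n,1-t_n].\tag{15}$$

*Proof.* On an overwhelming event, some right endpoint is below $t_n$ and some left endpoint is above $1-t_n$. Then $\hat\eta$ is finite on $[t_n,1-t_n]$.

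Let $e$ be the maximum of $\hat\eta-\eta^*$ on $[0,1-\rho]$. It is attained at a point $t_0$ that is zero or a jump point. Suppose that $e\ge e_0:=C_1\rho$, and let $I=[t_0,t_0+\rho]$. For $u\in I$, monotonicity gives $\hat\eta(u)\ge\eta^*(u)+e-C\rho$.

If the subject's other endpoint $v$ is at most $1-\rho$, then $\hat\eta(v)\le\eta^*(v)+e$. In that case, or if there is no other endpoint, replace the values of $\hat\eta$ by these bounds and then lower them together by $e-e_0$. Both operations increase $\ell_u$, so
$$\hat\ell_u\le\xi_u-ce_0+C\rho,$$
where $c,C$ do not depend on $C_1$. If instead $v>1-\rho$, then $u=L$ and $\hat\ell_u\le0$. By (13), the fraction of subjects of this last kind is at most $C\rho^2$, and the fraction with an endpoint in $I$ is of order $\rho$. Summing and using (10),
$$0\le\hat N(I)\le W_\xi(I)-ce_0\rho+C\rho^2\le(C-cC_1)\rho^2.$$
This is impossible for large $C_1$, which proves the upper bound in (14).

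For the lower bound, the supremum of $\eta^*-\hat\eta$ on $[\rho,1]$ is approached at the right end of a step. Use the interval of length $\rho$ ending there, on which $\hat N\le0$, and reverse the inequalities.

For (15), let $1-\rho\le t\le1-t_n$, and let $t_0$ be the start of the step containing $t$. If $t_0\le1-\rho$, then (14) applies. Otherwise repeat the argument with
$$I=[t_0,1],\qquad e=\hat\eta(t_0)-\eta^*(t_0),\qquad e_0=C_2\big[\rho+\{n(1-t)\}^{-1/2}\log n\big]=o(1).$$
Now (14) controls all the other endpoints. If $e\ge e_0$ and $C_2$ is large, we get the contradiction $0\le C(|I|/n)^{1/2}\log n-ce_0|I|<0$. The left end is symmetric. ∎

Let $\bar\eta$ be $\hat\eta$ truncated to $[\eta^*(0)-1,\eta^*(1)+1]$, and put $\delta=\bar\eta-\eta^*$. By (13) and (15), the truncation affects $O_\prec(1)$ subjects. By (14), subjects with two endpoints have $\vartheta_L\le C$ and $\vartheta_R-\vartheta_L\ge c$, both before and after truncation.

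All the scores $\hat\ell_u$ are therefore bounded, except possibly the negative scores of right-censored subjects in $\{\hat\eta>\eta^*(1)+1\}$. By (10), $\hat N$ gives that set mass zero, so those scores sum to $O_\prec(1)$. Hence replacing $\hat\eta$ by $\bar\eta$ changes any average of scores with bounded weights by $O_\prec(n^{-1})$. Taylor expansions between $(\beta^*,\eta^*)$ and $(\beta,\bar\eta)$ have bounded derivatives.

Partition $[0,1]$ into $O(n^{1/3})$ *cells* $J$. Moving inwards from each end, their lengths are $n^{-1},n^{-1},2n^{-1},4n^{-1},\dots$ until they reach order $n^{-1/3}$, and they stay of that order thereafter. Then $\sum_J(n|J|)^{-1/2}\le C$, and a short interval meets $O_\prec(1)$ cells.

Let $\|f\|_J$ be the supremum of $|f|$ on $J$ plus the variation of $f$ on $J$. Call $f$ *admissible* if $\|f\|_J\prec(n|J|)^{-1/2}$ for all cells. Lemma 7 and the monotonicity of $\bar\eta$ show that $\delta$ is admissible. Integration by parts on each cell and (13) give, for admissible $f$ and short $I,I'$,
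$$\int_If\,dW_m\prec n^{-1},\qquad\int_If^2\prec n^{-1},\qquad \int f^2\,dW_m\prec n^{-1},\qquad \mathbb P_n\sum_u|f(u)|^3\prec n^{-1},\tag{16}$$
$$\int_{I'}f\,dV_I\prec n^{-1},\qquad \int f\,dV_I\prec n^{-5/6},\qquad \mathbb P_n\sum_{u\ne v}1\{u\in I\}f(v)^2\prec n^{-1}.\tag{17}$$
Indeed, a cell $J$ contributes $O_\prec(n^{-1})$ to the first two quantities in (16), and $O_\prec\{n^{-1}(n|J|)^{-1/2}\}$ to the last two. It contributes $O_\prec\{n^{-7/6}+n^{-1}(n|J|)^{-1/2}\}$ to $\int f\,dV_I$, and $O_\prec\{(|I||J|+n^{-1})/(n|J|)\}$ to the last quantity in (17).

### 6.4 The KKT conditions and the inverse process

Define
$$g=D^{-1}\{\mathcal K\delta-\mu[\omega X]^\top(\beta-\beta^*)\},\qquad \eta^g=\eta^*+g.$$
For $x\in\mathcal X$ and $|y|\le r$, define
$$\hat y(x)=\inf\{t:\hat\eta(t)>\eta^g(x)\}-x,\qquad Y_x(y)=W_\xi(x,x+y)+\tfrac12D(x)\dot\eta^*(x)y^2 .$$
Let $\mathcal R$ be the supremum of $|\int\delta\,dV_I|$ over short $I$, for the choice $m_{uv}=\ell_{uv}$. By (17), $\mathcal R\prec n^{-5/6}$.

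**Lemma 8.** *(a) $\|g\|_{C^1}+\sup_t|\int_0^t\delta|\prec n^{-1/2}$.*

*(b) Uniformly in $x\in\mathcal X$, $|\hat y(x)|\le C\rho$ on an overwhelming event, and $Y_x\{\hat y(x)\}-\inf Y_x\prec n^{-1}+\mathcal R$.*

*(c) Let $\nu=W_m$, or $\nu=V_I$ with $I$ short, and let $\|q\|_{C^1}\le C$. Then*
$$\int\delta\,d\nu=-\int_{\mathcal X}\dot\eta^*(x)\,\nu(x,x+\hat y(x))\,dx+O_\prec(n^{-1}),\qquad \int q\delta^2=\int_{\mathcal X}q\,(\dot\eta^*\hat y)^2+O_\prec(n^{-1}).$$

*Proof.* Expand $\ell_u$ to first order around the truth:
$$\xi_u+\sum_v\ell_{uv}\delta(v)-\omega_uX^\top(\beta-\beta^*).$$
Bound the centred diagonal terms and the remainder by (13), (16) and (17). Uniformly over short $I$, this gives
$$\hat N(I)=W_\xi(I)-\int_ID(\delta-g)+\int\delta\,dV_I+O_\prec(n^{-1}).\tag{18}$$

(a) Admissibility gives $\|g\|_\infty\prec n^{-1/3}$, so $\hat N(I)\prec n^{-2/3}$ for short $I$. By (14), every point is within $C\rho$ of a jump. Hence (10) gives $\sup_t|\hat N[0,t)|\prec n^{-2/3}$.

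Summing (18) over $O(n^{1/3})$ short intervals yields $\sup_t|\int_0^tD(\delta-g)|\prec n^{-1/2}$. Integration by parts gives the same bound for $\int_0^t(\delta-g)$ and for $\mathcal K(\delta-g)$. Thus $g=D^{-1}\mathcal Kg+O_\prec(n^{-1/2})$, and (12) gives $\|g\|_\infty\prec n^{-1/2}$. The bound on $\int_0^t\delta$ follows. Differentiating the definition of $g$ and integrating by parts once more bounds $\dot g$.

(b) The bound on $\hat y$ follows from (14) and (a), and $x+\hat y$ is a jump point. By (10) and the definition of $\hat y$, for $|y|\le r$,
$$\hat N(x+\hat y,x+y)\ge0,\qquad \int_{x+\hat y}^{x+y}D(t)\{\bar\eta(t)-\eta^g(x)\}\,dt\ge0.$$
Add these inequalities and use (18), noting that $\delta-g=\bar\eta-\eta^g$. The claim follows because
$$\int_x^{x+y}D(t)\{\eta^g(t)-\eta^g(x)\}\,dt=\tfrac12D(x)\dot\eta^*(x)y^2+O(r^3+r^2\|\dot g\|_\infty).$$

(c) By (a) and (13), replacing $\delta$ by $\delta-g$ changes either integral by $O_\prec(n^{-1})$. Let $\Pi$ denote truncation to $[\eta^g(r),\eta^g(1-r)]$, and put $\delta_0=\Pi\bar\eta-\Pi\eta^g$. This function is admissible and equals $\delta-g$ on $[2r,1-2r]$. By (16) and (17), we may replace $\delta-g$ by $\delta_0$ at the same cost.

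Put $j_x(t)=1\{t\ge x+\hat y(x)\}-1\{t\ge x\}$. Integration over the levels $\eta^g(x)$ gives the identities
$$\delta_0(t)=\int_{\mathcal X}j_x(t)\,\dot\eta^g(x)\,dx,\qquad \tfrac12\delta_0(t)^2=\int_{\mathcal X}j_x(t)\{\eta^g(x)-\Pi\eta^g(t)\}\,\dot\eta^g(x)\,dx.$$
Integrate the first against $\nu$ and the second against $q(t)\,dt$, and exchange the order of integration. In the first, the inner integral is $-\nu(x,x+\hat y)$. In the second, it is $\frac12q(x)\dot\eta^*(x)\hat y^2+O_\prec(n^{-1})$ for $x\in[2r,1-2r]$, and the remaining $x$ contribute $O(r\rho^2)$. Finally replace $\dot\eta^g$ by $\dot\eta^*$, using (a). ∎

### 6.5 The local functionals

Let $\phi$ be a compactly supported extension of $h\circ(\eta^*)^{-1}$ with $\|\phi\|_{C^3}\le C$. Define
$$\psi(\beta,\eta)=\sum_u\ell_u(\beta,\eta)\,[X-\phi\{\eta(u)\}].$$
Subscripts $u,v$ on $\psi$ denote derivatives with respect to $\eta(u),\eta(v)$ at the truth. Put $w_u=\psi_u$ and $q=\mu[\psi_{uu}]$. We have
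$$w_u=\sum_v\ell_{uv}\tilde X_v-\xi_u\phi',\qquad \psi_{uu}=\sum_v\ell_{uuv}\tilde X_v-2\ell_{uu}\phi'-\xi_u\phi'',$$
where $\phi'$ and $\phi''$ are evaluated at $\eta^*(u)$, so that $\phi'=\dot h/\dot\eta^*$. Hence $q$ is $C^1$, and (2) and (3) give
$$\mu[w]=0,\qquad 2\mu[\xi w]+\tfrac12q=\chi-D\dot h/\dot\eta^*.\tag{19}$$

Let $\tilde y(x)$ be the smallest minimizer of $Y_x$ on $n^{-1}\mathbb Z\cap[-r,r]$. Define
$$Q_x(y)=-W_w(x,x+y)+\tfrac12q(x)\dot\eta^*(x)y^2 .$$
Let $\tilde Q_x=Q_x\{\tilde y(x)\}$ if this has norm at most $n^{-2/3}\log^5n$, and let $\tilde Q_x=0$ otherwise. By (13), on an overwhelming event the truncation is inactive for every $x$. The second-order term in Theorem 1 is
$$\Xi_n=\int_{\mathcal X}\dot\eta^*(x)\,\tilde Q_x\,dx.\tag{20}$$

Call $y\in[-r,r]$ an *$\epsilon$-minimizer* if $Y_x(y)\le\inf Y_x+\epsilon$. By (13), $\tilde y(x)$ is an $O_\prec(n^{-1})$-minimizer. Put
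$$\Omega_x(\epsilon)=\big(n^{-1}\operatorname{diam}\{\epsilon\text{-minimizers of }Y_x\}\big)^{1/2}.$$
For any two $\epsilon$-minimizers $y,y'$, (13) and the inequality $|y^2-y'^2|\le(2r)^{3/2}|y-y'|^{1/2}$ give
$$Q_x(y)-Q_x(y')\prec\Omega_x(\epsilon)+n^{-1}.\tag{21}$$
Both $\tilde Q_x$ and $\Omega_x(\epsilon)$ depend only on the subjects with an endpoint in the *window* $[x-r,x+r)$.

**Lemma 9.** *Let $Y(y)=\sigma\mathbb B(y)+c'y^2$ on $[-r,r]$, and let $d_\epsilon$ be the diameter of its set of $\epsilon$-minimizers. Then*
$$E\,d_\epsilon^{1/2}\le Cn^{-1/2}+C(\epsilon/\sigma)\log^2n .$$

*Proof.* The minimizer $y_0$ is almost surely unique. Fix $s\ge1/n$, and partition $[-r,r]$ into intervals $H_j=[t_j-s,t_j)$. For $j$ with $t_j+s\le r$, let $E_j$ be the event that $y_0\in H_j$ and some $y\ge t_j+s$ is an $\epsilon$-minimizer.

Put $N=\mathbb B(t_j+s)-\mathbb B(t_j)$. Condition on the increments of $\mathbb B$ outside $[t_j,t_j+s]$ and on the Brownian bridge inside it, all of which are independent of $N$. Increasing $N$ leaves $Y-Y(-r)$ unchanged up to $t_j$ and raises it afterwards. Beyond $t_j+s$, it raises it at rate $\sigma$. Hence, up to null sets, $\{y_0\in H_j\}=\{N>z_0\}$ for some $z_0\le\infty$, and $E_j\subset\{z_0<N\le z_0+\epsilon/\sigma\}$.

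The standard normal hazard is at most $C\log n$ on $(-\infty,\log n]$. Therefore
$$P(E_j)\le\frac{C\epsilon\log n}{\sigma s^{1/2}}P(y_0\in H_j)+e^{-(\log n)^2/2}.$$
Sum over $j$, and treat minimizers to the left of $y_0$ symmetrically. This gives
$$P(d_\epsilon>4s)\le \frac{C\epsilon\log n}{\sigma s^{1/2}}+Cne^{-(\log n)^2/2}.$$
Integrating against $s^{-1/2}\,ds$ over $[1/n,2r]$ proves the lemma. ∎

**Lemma 10.** *Uniformly in $x\in\mathcal X$ and nonrandom $\epsilon\ge1/n$,*
$$E\,\Omega_x(\epsilon)\prec\epsilon,\qquad \dot\eta^*(x)E\tilde Q_x-n^{-2/3}b(x)\prec n^{-1},\qquad E\{\tilde Q_xW_{\tilde\ell}(x-r,x+r)^\top\}\prec n^{-5/3}.$$
*Here the mark $\tilde\ell$ attaches the subject's efficient score to each endpoint.*

*Proof.* We pass first to a Poisson sample and then to a Brownian motion. All variables below have polynomially bounded second moments, so the complements of overwhelming events contribute negligibly to expectations.

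*Poisson sample.* Replace the sample size by a Poisson variable with mean $n$, keeping the divisor $n$. By (BH), the law of the data in the window changes by at most $Cr$ in total variation. In both models, the three variables in the lemma are $O_\prec(n^{-2/3})$, $O_\prec(n^{-2/3})$ and $O_\prec(n^{-4/3})$, respectively. So their means change by no more than the asserted errors. We may also drop the truncation in $\tilde Q_x$.

*Brownian coupling.* Let $m=(\xi,w,\tilde\ell)$ and
$$\mathbf W(y)=W_m(x,x+y)+n^{-1/2}(0,\mathbb B'(y)),$$
where $\mathbb B'$ is an independent standard two-sided Brownian motion in $\mathbb R^{2p}$. The added noise does not affect $Y_x$. Its coordinates are centred and independent, so it changes none of the three means.

The increments of $n\mathbf W$ over the $2nr$ grid intervals $I_j$ are independent, because each subject has at most one endpoint in the window. They are infinitely divisible with bounded jumps. Their covariances are $\Sigma_j=n\int_{I_j}\Sigma$, where
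$$\Sigma=\mu[mm^\top]+\operatorname{diag}(0,I_{2p}).$$
This matrix function is Lipschitz, and it is uniformly positive definite because $D\ge c$.

Apply (Z) to the increments multiplied by $\Sigma_j^{-1/2}$. Since $\Sigma_j^{1/2}-\Sigma(x)^{1/2}=O(r)$, Bernstein's inequality shows that replacing $\Sigma_j^{1/2}$ by $\Sigma(x)^{1/2}$ changes the partial sums by $O_\prec\{r(nr)^{1/2}\}=O_\prec(1)$. The oscillations of $n\mathbf W$ within grid intervals are also $O_\prec(1)$, as are those of interpolating Brownian bridges. We obtain a two-sided Brownian motion $\mathbf B=(\mathbf B_\xi,\mathbf B_w,\mathbf B_{\tilde\ell})$, with covariance $\Sigma(x)/n$ per unit time, such that
$$\sup_{|y|\le r}|\mathbf W(y)-\mathbf B(y)|\prec n^{-1}.$$

Use a superscript $G$ for quantities built from $\mathbf B$, and let $y^G$ minimize $Y_x^G$. For some nonrandom $\epsilon'\prec n^{-1}$, on an overwhelming event $\Omega_x(\epsilon)\le\Omega_x^G(\epsilon+\epsilon')$. Lemma 9 with $\sigma^2=D(x)/n$ gives the first claim.

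Likewise, $\tilde y(x)$ is an $\epsilon'$-minimizer of $Y_x^G$. The Brownian modulus of continuity gives (21) for $Q_x^G$. By Lemma 9, the version of $Q_x\{\tilde y(x)\}$ built from $\mathbf W$ is within $O_\prec(n^{-1})$ of $Q_x^G(y^G)$ in $L_1$. It therefore suffices to prove the other two claims for $\mathbf B$.

*The Brownian means.* On an overwhelming event, $y^G$ is the minimizer over $\mathbb R$. Also, $\mathbf B_w-(\mu[\xi w]/D)\mathbf B_\xi$ is centred and independent of $\mathbf B_\xi$. By (GJ), up to a negligible error,
$$EQ_x^G(y^G)=\big(2\mu[\xi w]+\tfrac12q\big)\,\dot\eta^*\,\kappa\Big(\frac4{nD\dot\eta^{*2}}\Big)^{2/3}.$$
Together with (19), this is the second claim.

Finally, the map $\mathbf B(y)\mapsto\mathbf B(-y)$ preserves the law of $\mathbf B$ and the value $Q_x^G(y^G)$. It changes the sign of $\mathbf B_{\tilde\ell}(r)-\mathbf B_{\tilde\ell}(-r)$. The third mean is therefore zero for $\mathbf B$. ∎

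**Lemma 11.** *The bounds (7) hold. For each nonrandom $\epsilon\ge1/n$, $\int_{\mathcal X}\Omega_x(\epsilon)\,dx\prec\epsilon$.*

*Proof.* The bound on $E\Xi_n$ follows by integrating Lemma 10.

Let $f_x$ be $\Omega_x(\epsilon)$ or a coordinate of $\dot\eta^*(x)\tilde Q_x$. Then $|f_x|\le\bar f:=Cn^{-2/3}\log^5n$. Partition $[0,1]$ into intervals $A_j$ with lengths in $[r,2r]$, and put $F_j=\int_{A_j\cap\mathcal X}f_x\,dx$, so that $|F_j|\le2r\bar f$.

In the Poisson model, group the subjects according to the intervals that contain their endpoints. The groups are independent, and each affects at most six of the $F_j$. By (F),
$$E\exp\Big(\lambda\sum_jF_j\Big)\le\prod_j(Ee^{6\lambda F_j})^{1/6}.$$
Hoeffding's lemma now gives $\sum_j(F_j-EF_j)\prec\bar fr^{1/2}\prec n^{-5/6}$. If $f_x\ge0$, take $\lambda=1/(12r\bar f)$ and use $e^z\le1+2z$ on $[0,1]$. This gives $\sum_jF_j\le2\sum_jEF_j+12r\bar f\log^2n$ on an overwhelming event.

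Conditioning on the Poisson size being $n$ multiplies the exceptional probabilities by $O(n^{1/2})$. By (BH), the means in the two models differ by $O(r\bar f)\prec n^{-1}$. Lemma 10 completes the proof. ∎

### 6.6 The off-diagonal terms

**Lemma 12.** *For each fixed bounded $m_{uv}$, $\int\delta\,dV_I\prec n^{-1}$ uniformly over short $I$ and $\beta\in\mathcal B_n$.*

*Proof.* It suffices to consider $I$ inside a cell $J$. Say that a subject *hits* $J$ if it has an endpoint there. Define
$$W_\xi^J(I')=(\mathbb P_n-P)\sum_v\xi_v1\{v\in I'\}1\{\text{the subject does not hit }J\}.$$
Define $y^J(x)$ like $\tilde y(x)$, with $W_\xi^J$ in place of $W_\xi$.

If the window of $x$ meets $J$, then $V_I$ vanishes on the window, because endpoints are separated. Otherwise, on the window, $W_\xi-W_\xi^J$ has the form $V_J$ with $m_{uv}=\xi_v$. It is then $O_\prec(n^{-5/6})$ by (13). In view of Lemma 8(b), both $y^J(x)$ and $\hat y(x)$ are $\epsilon$-minimizers of $Y_x$ for a nonrandom $\epsilon\prec n^{-5/6}$. By (13) and Lemma 11,
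$$\int_{\mathcal X}\big|V_I(x+y^J(x),x+\hat y(x))\big|\,dx\prec|J|^{1/2}\int_{\mathcal X}\Omega_x(\epsilon)\,dx+n^{-1}\prec n^{-1}.$$
By Lemma 8(c), it remains to bound $\int f^J\,dV_I$, where
$$f^J(t)=\int_{\mathcal X}\big[1\{t\ge x+y^J(x)\}-1\{t\ge x\}\big]\dot\eta^*(x)\,dx,\qquad |f^J|\le Cr.$$
This function does not depend on $\beta$.

Condition on which subjects hit $J$ and on the data of all the others. This fixes $f^J$. The $N_J$ subjects that hit $J$ remain independent, each with the law $P$ conditioned on hitting $J$. That event has probability $\pi_J\le C|J|$. Hoeffding's inequality, followed by (13), gives
$$\int f^J\,dV_I\prec rN_J^{1/2}/n+r\,|N_J/n-\pi_J|\prec n^{-1}.$$
Take a union bound over the cells and over intervals with ends on a grid of mesh $1/n$. Rounding costs $O_\prec(r/n)$. ∎

### 6.7 Proof of Theorem 1

The function $\phi\circ\hat\eta$ is constant on the steps of $\hat\eta$, so $\int\phi\circ\hat\eta\,d\hat N=0$ by (10). Hence
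$$S_n(\beta)=\mathbb P_n\psi(\beta,\bar\eta)+O_\prec(n^{-1}).$$
Expand to second order around $(\beta^*,\eta^*)$, where $\psi=\tilde\ell$. The terms are as follows.

1. By (11) and the orthogonality of $\tilde\ell$ to the nuisance scores, $P\psi_\beta=-\mathcal I$. The term linear in $\beta-\beta^*$ is therefore $-\mathcal I(\beta-\beta^*)+O_\prec(n^{-1})$.
2. Since $\mu[w]=0$, the term linear in $\delta$ is $\int\delta\,dW_w$.
3. By (16), the diagonal quadratic term is $\frac12\int q\delta^2+O_\prec(n^{-1})$.
4. The off-diagonal term is $\frac12\mathbb P_n\sum_{u\ne v}\psi_{uv}\delta(u)\delta(v)$. Its population part integrates $\delta(s)\delta(t)$ against a $C^2$ density. Two integrations by parts and Lemma 8(a) make this $O_\prec(n^{-1})$. Its centred part is $\frac12\int\delta\,d\nu$, where $\nu(I)=\int\delta\,dV_I$ with $m_{uv}=\psi_{uv}$. By Lemma 12, this is $O_\prec(n^{-1}\sum_J\|\delta\|_J)=O_\prec(n^{-1})$.
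5. By Lemma 8(a) and (16), $\mathbb P_n\sum_u\psi_{u\beta}\delta(u)\prec n^{-1/2}$. So the mixed term is $O_\prec(n^{-1})$.
6. The remaining terms are at most $C\{|\beta-\beta^*|^2+\mathbb P_n\sum_u|\delta(u)|^3\}\prec n^{-1}$.

By Lemma 8(c), the terms in items 2 and 3 sum to
$$\int_{\mathcal X}\dot\eta^*(x)Q_x\{\hat y(x)\}\,dx+O_\prec(n^{-1}).$$
By Lemmas 8(b) and 12, $\hat y(x)$ is an $O_\prec(n^{-1})$-minimizer of $Y_x$. Then (21) and Lemma 11 allow us to replace $\hat y$ by $\tilde y$ at cost $O_\prec(n^{-1})$. This proves (6), and (7) was proved in Lemma 11.

On an overwhelming event, $|\mathbb P_n\tilde\ell|\le Cn^{-1/2}\log n$. By (6), $S_n$ then points inwards on the sphere of radius $\frac12n^{-1/2}\log^2n$ about $\beta^*$. By concavity, $\hat\beta$ exists and lies inside this sphere. Setting $S_n(\hat\beta)=0$ gives (8), and also
$$S_n(\beta)=-\mathcal I(\beta-\hat\beta)+O_\prec(n^{-1})\quad\text{on }\mathcal B_n.$$
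Integration gives (9). The difference formula of Section 3.4 is exact for affine functions, so $\hat{\mathcal I}-\mathcal I\prec n^{-1/2}$.

Now apply (6) at $\hat\beta$ to the full sample and to the two halves, and call the second-order terms of the halves $\Xi^{(1)}$ and $\Xi^{(2)}$. Subtract $S_n(\hat\beta)=0$ from the weighted average of the half-sample scores. The linear terms cancel, so $S_n^c$ satisfies (6) with
$$\Xi_n^c=\Xi_n-\frac{(n_1/n)\Xi^{(1)}+(n_2/n)\Xi^{(2)}-\Xi_n}{2^{2/3}-1}.\tag{22}$$
By (7), $E\Xi_n^c\prec n^{-1}$ and $\Xi_n^c\prec n^{-5/6}$. The corrected statements follow as before.

The penalty $\lambda_0n^{-1/2}\|\beta\|_1$ has subgradients of size $O(n^{-1/2})$. The same argument therefore places both lasso estimators inside the sphere. ∎

### 6.8 Proof of Theorem 3

Let $Z_n=n^{1/2}\mathbb P_n\tilde\ell$ and $\Delta=n^{1/2}(\Xi-E\Xi)$, where $\Xi$ is $\Xi_n$ or $\Xi_n^c$. By Theorem 1, it suffices to couple $Z_n+\Delta$ with $N(0,\mathcal I)$ to within $\epsilon_n$, with probability at least $1-\epsilon_n$. We compare characteristic functions.

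**Removing a block of subjects.** As in Berry–Esseen arguments for symmetric statistics (van Zwet, 1984), we reserve some observations for smoothing. Choose $C_1$ so that $|\Delta|\le\frac12n^{-1/3}\log^{C_1}n$ on an overwhelming event. Put
$$t_1=n^{1/3}\log^{-C_1}n,\qquad n_0=\lceil n^{1/3}\log^{2C_1+2}n\rceil .$$
Define $\Xi'$ like $\Xi$, but omit the last $n_0$ subjects from the sums $W_\xi$ and $W_w$, keeping all divisors. Let $\Delta'=n^{1/2}(\Xi'-E\Xi')$.

Each window contains $O_\prec(1)$ omitted endpoints. The new minimizers are thus $O_\prec(n^{-1})$-minimizers of the old processes. By (21) and Lemma 11, $\Delta'-\Delta\prec n^{-1/2}$. In particular, $|\Delta'|\le1/t_1$ on an overwhelming event. Moreover,
$$\Delta'=\int_0^1\Delta'_x\,dx,\qquad|\Delta'_x|\le Cn^{-1/6}\log^5n,$$
where $\Delta'_x$ depends only on the indices and data of the subjects with an endpoint within $2r$ of $x$. Put $f(t)=E\exp\{it^\top(Z_n+\Delta')\}$.

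**The range $|t|\le\log n$.** We first show that
$$E\{\Delta e^{it^\top Z_n}\}\prec n^{-1/2}.\tag{23}$$
By (22) and the independence of the two halves, it suffices to treat $\Xi=\Xi_n$. Put
$$\Delta_x=n^{1/2}(\tilde Q_x-E\tilde Q_x),\qquad Z_x=n^{1/2}W_{\tilde\ell}(x-r,x+r).$$
Both are $O_\prec(n^{-1/6})$, and Lemma 10 gives $E\Delta_xZ_x^\top\prec n^{-2/3}$. A second-order expansion of the exponential yields $E\{\Delta_xe^{it^\top Z_x}\}\prec n^{-1/2}$.

Condition on the indices and data of the $N_x$ subjects that hit the window. The conditional characteristic function of $Z_n-Z_x$ is a nonrandom number of modulus one times $\varphi^{n-N_x}$, where
$$\varphi=E\{e^{in^{-1/2}t^\top\tilde\ell}\mid\text{no hit}\}.$$
Since $P\tilde\ell=0$, we have $E(\tilde\ell\mid\text{no hit})=O(r)$, and so $\varphi-1\prec n^{-5/6}$. Also $N_x-EN_x\prec n^{1/3}$. The conditional characteristic function is therefore a constant plus $O_\prec(n^{-1/2})$. Thus $E\{\Delta_xe^{it^\top Z_n}\}\prec n^{-1/2}$, and integration against $\dot\eta^*(x)\,dx$ proves (23).

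Since $E|\Delta|^2\prec n^{-2/3}$ and $\tilde\ell$ is bounded, it follows that
$$f(t)=Ee^{it^\top Z_n}+O_\prec(n^{-1/2})=e^{-t^\top\mathcal It/2}+O_\prec(n^{-1/2}).$$

**The range $\log n\le|t|\le t_1$.** Expand $e^{it^\top\Delta'}$ in the powers below $k_0=\lfloor c_1\log n\rfloor$. We have $|t^\top\Delta'|\le1$ on an overwhelming event, and $|t^\top\Delta'|\le n$ always. The expected remainder is therefore at most
$$(1+Cn^{k_0}e^{-c\log^2n})/k_0!.$$
For small $c_1$, this is smaller than every power of $1/n$.

The $k$th power is an integral of products $\prod_{j\le k}t^\top\Delta'_{x_j}$. Condition on the subjects that hit any of the corresponding $k$ windows. A subject does so with probability at most $Ck_0r=o(1)$. Except with probability $e^{-cn}$, at least $n/2$ subjects remain. Their efficient scores are conditionally independent and bounded, with covariance at least $cI_p$. So the conditional characteristic function of $Z_n$ has modulus at most $e^{-c|t|^2}$. All the powers together contribute at most
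$$2\exp\big(C|t|n^{-1/6}\log^5n-c|t|^2\big),$$
which is again smaller than every power of $1/n$.

**The range $t_1\le|t|\le cn^{1/2}$.** The last $n_0$ subjects do not enter $\Delta'$. Hence $|f(t)|\le\exp(-cn_0|t|^2/n)\le e^{-c\log^2n}$.

**Conclusion.** Add an independent $N(0,n^{-1}\log^2n\,I_p)$ vector to $Z_n+\Delta'$, and another to an $N(0,\mathcal I)$ vector. This makes the frequencies $|t|>cn^{1/2}$ negligible. By Fourier inversion, the two resulting densities differ uniformly by $O_\prec(n^{-1/2})$. Both laws give overwhelming probability to a ball of radius $C\log n$, so their total variation distance is $O_\prec(n^{-1/2})$. Couple them maximally. The added vectors and $\Delta'-\Delta$ are $O_\prec(n^{-1/2})$, which completes the proof. ∎

### 6.9 Proofs of Theorem 4 and Corollary 6

Let $V_n=n^{1/2}\mathcal I^{1/2}(\hat\beta-\beta^*)$. By Theorem 3, with probability at least $1-\epsilon_n$,
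$$V_n=\mathcal I^{-1/2}(Z+n^{-1/6}B)+O(\epsilon_n).$$
Also $\hat\sigma-\sigma\prec n^{-1/2}$. Integrating the score shows that the likelihood ratio statistic is $|V_n|^2+O_\prec(n^{-1/2}|V_n|)$, so its square root is $|V_n|+O_\prec(n^{-1/2})$. The approximating normal and noncentral chi variables have bounded densities, which proves the uncorrected statements of Theorem 4. The corrected statements follow in the same way with $B=0$.

For Corollary 6, with probability tending to one, (6) and (7) give in all $k$ studies
$$\hat\beta-\beta^*=\mathcal I^{-1}\{\mathbb P_n\tilde\ell+n^{-2/3}B+(\Xi_n-E\Xi_n)\}+O(n^{-1}\log^{C'}n).$$
Average over the studies and multiply by $(kn)^{1/2}$. The terms $\Xi_n-E\Xi_n$ are independent and centred, so they contribute variance $O_\prec(n^{-2/3})$. The last term contributes $O\{(k/n)^{1/2}\log^{C'}n\}=o(1)$. The central limit theorem gives the result, and the same argument applies to $\hat\beta^c$. ∎

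### 6.10 Proof of Theorem 5

**Reduction to a Gaussian lasso.** Take $Z$ from Theorem 3, and put
$$Y=Z+n^{-1/6}B+\mathcal I\theta^*,\qquad V=\mathcal I_{M,M}^{-1}(Y_M-\lambda_0s_M),\qquad V'=Y_{-M}-\mathcal I_{-M,M}V.$$
With probability at least $1-\epsilon_n$, the KKT conditions show that $n^{1/2}\hat\beta^\lambda$ maximizes
$$(Y+e)^\top\theta-\tfrac12\theta^\top\mathcal I\theta-\lambda_0\|\theta\|_1$$
for some vector $e$ with $|e|\le\epsilon_n$. When $e=0$, this problem selects $(M,s_M)$ exactly on the event
$$\mathcal E^G=\{\operatorname{diag}(s_M)V>0,\ \|V'\|_\infty\le\lambda_0\}.$$
The coordinates of $V$ and $V'$ have bounded densities. Hence $P(\mathcal E\triangle\mathcal E^G)\le\epsilon_n$.

Define $\sigma_M$ and $\mathbf c$ as in Section 2.1, with $\mathcal I$ in place of $\hat{\mathcal I}$. Put
$$Z_0=\gamma^\top(\mathcal I_{M,M}^{-1}Y_M-\tilde\theta^M)/\sigma_M,\qquad z=V-\mathbf cZ_0,\qquad A=\{y:\operatorname{diag}(s_M)(z+\mathbf cy)>0\}.$$
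Then $Z_0\sim N(\varepsilon,1)$, and $Z_0,z,V'$ are independent. The set $A$ is an interval, and the first constraint in $\mathcal E^G$ is $Z_0\in A$. Let $F^G$ be (1) with $(A,Z_0)$ in place of $(\hat A,\hat Z_0)$.

**Comparison of the pivots.** To avoid dividing by $\Phi(A)$, put
$$H(y)=\Phi(A\cap(-\infty,y])-\alpha\Phi(A),$$
and define $\hat H$ from $\hat A$. Then $F^G\le\alpha$ means $H(Z_0)\le0$, and $F\le\alpha$ means $\hat H(\hat Z_0)\le0$.

On $\mathcal E$, apart from an event of probability $\epsilon_n$, the quantities $n^{1/2}\hat\beta_M^\lambda$, $\hat{\mathbf c}$ and $\hat Z_0$ are within $\epsilon_n$ of $V$, $\mathbf c$ and $Z_0$. Thus
$$\hat A\triangle A\subset\{|y|>\log n\}\cup A_0,\qquad A_0=\{y:\min_j|z_j+\mathbf c_jy|\le\epsilon_n\}.$$
It follows that $|\hat H(\hat Z_0)-H(Z_0)|\le e(z):=2\Phi(A_0)+\epsilon_n$. For an independent standard normal $N$, the vector $z+\mathbf cN$ is Gaussian with covariance $\mathcal I_{M,M}^{-1}$. Hence $Ee(z)\prec n^{-1/2}$.

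The set $\{y\in A:|H(y)|\le e(z)\}$ has $\Phi$-measure at most $2e(z)$. On $|y|\le\log n$, the density of $Z_0$ is at most twice the standard normal density. So the events $\mathcal E\cap\{F\le\alpha\}$ and $\mathcal E^G\cap\{F^G\le\alpha\}$ differ with probability $O_\prec(n^{-1/2})$. Therefore
$$|P(F\le\alpha\mid\mathcal E)-P(F^G\le\alpha\mid\mathcal E^G)|\le\epsilon_n/P(\mathcal E).$$

**The effect of the shift.** Let $y_\alpha$ be the $\alpha$-quantile of $N(0,1)$ truncated to $A$. Let $\pi_A(s)$ be the probability of $(-\infty,y_\alpha]$ under $N(s,1)$ truncated to $A$. Then
$$P(F^G\le\alpha\mid\mathcal E^G)=E\{\pi_A(\varepsilon)\mid\mathcal E^G\},\qquad \pi_A(0)=\alpha.$$
The first two derivatives of $\pi_A$ are the covariances of $1\{y\le y_\alpha\}$ with $y$ and with $(y-Ey)^2$. A unit-variance normal law truncated to an interval has variance at most one. Hence $|\pi_A'|\le1/2$ and $|\pi_A''|\le1$. Taylor's theorem gives the first claim, with
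$$\Gamma_{n,\alpha}=-E\{\pi_A'(0)\mid\mathcal E^G\}.$$

The quantile function of the truncated standard normal law has derivative at least $(2\pi)^{1/2}\Phi(A)$. For a uniform variable $U$, $\operatorname{cov}(1\{U\le\alpha\},U)=-\alpha(1-\alpha)/2$. Consequently $-\pi_A'(0)\ge\alpha(1-\alpha)\Phi(A)$.

Put $p_A=P(Z_0\in A\mid z)$, so that $|p_A-\Phi(A)|\le|\varepsilon|$. Then
$$E\{\Phi(A)\mid\mathcal E^G\}\ge\frac{Ep_A^2}{Ep_A}-|\varepsilon|\ge P(\mathcal E^G)-|\varepsilon|.$$
This proves the lower bound on $\Gamma_{n,\alpha}$. For the corrected procedure, the same proof applies with $\varepsilon=0$. ∎

### 6.11 Proof of Proposition 2

(a) Here $X$ is independent of $(L,R)$, and the derivatives of $\ell$ do not involve $X$. Thus $h\equiv EX$ solves (2), and $\chi=\dot h=0$.

(b) Put $\varsigma=G'/\{G(1-G)\}$, so that $\iota=G'\varsigma$. Given $U_1=t$ and $X$, we have $\ell_u=(1\{T\le t\}-G)\varsigma$, with all functions evaluated at $\vartheta$. Differentiation shows that the conditional means of $\ell_u\ell_{uu}$ and $\ell_{uuu}$ are $G'\varsigma'$ and $-G''\varsigma-2G'\varsigma'$. With $\tilde X=X-h(t)$, it follows that
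$$D=a_-E\iota,\qquad \chi=a_-E\{(G'\varsigma'-\tfrac12G''\varsigma)\tilde X\}.$$
Equation (2) becomes $E(\iota\tilde X)=0$. Differentiating it in $t$ gives
$$D\dot h/\dot\eta^*=a_-E\{(G''\varsigma+G'\varsigma')\tilde X\}.$$
Since $G''/G'=1-e^\vartheta$,
$$\chi-D\dot h/\dot\eta^*=-\tfrac32a_-E(G''\varsigma\tilde X)=\tfrac32D\operatorname{cov}_t(X,e^\vartheta).$$
This proves the formula. If $\beta^*\ne0$, then $e^\vartheta$ is a strictly increasing function of the nondegenerate variable $\beta^{*\top}X$. Their covariance is therefore positive.

(c) The quantities $D$, $\mathcal K$ and $\mu[\omega X]$ are affine in $s$. By (12) and the smoothness of the kernel, $D-\mathcal K$ is invertible on $C^1[0,1]$ for every $s\in[0,1]$. Hence $h$ is real analytic in $s$ as an element of $C^1[0,1]$, and $B$ is real analytic on a neighbourhood of $[0,1]$. By (b), $B\neq0$ at $s=0$, so $B$ has finitely many zeros in $[0,1]$. ∎
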